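\documentclass[oneside,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,booktabs}
\usepackage[margin=2.5cm]{geometry}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newcommand{\Sq}{\mathbb{S}^q}
\newcommand{\St}{\mathbb{S}^2}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Limits to the worst-case detection of antipodal dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We define the range of a test of uniformity on $\Sq$ as the largest angle $\theta$ for which it detects every sample made of $n/2$ pairs that are antipodal up to $\theta$. For fixed $q\geq2$, the range of the stereographic test with a positive parameter scales as $n^{-1/q}$. We study how far this can be improved by invariant tests that reject when a $U$-statistic exceeds a critical value not smaller than its null mean. For $q\geq3$, the best range at order $k\geq2$ scales as $(\min\{k,\log n\}/n)^{1/q}$. For $q=2$, the best range at order two is asymptotic to $\sqrt{2\log n/n}$, and it is attained by a regularized mean of the logarithms of the stereographic projection lengths. The impossibility results rest on the construction of $k$-wise independent uniform samples that always split into nearly antipodal pairs.
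\end{abstract}

\section{Introduction}

A sample $X_1,\ldots,X_n$ on the unit sphere $\Sq\subset\mathbb{R}^{q+1}$, $q\geq2$, may have uniform marginals and yet violate the hypothesis $\Hcal_0$ that it is independent and identically distributed (iid) from the uniform law $\nu$. An example is the \emph{Uniform Antipodal-Dependent} (UAD) process of \cite{FG}. In it, each of $n/2$ iid uniform points receives a partner, drawn uniformly from the cap of radius $\theta$ about its antipode. Their simulations show that the stereographic test detects this process for small $\theta$ much more often than other Sobolev tests \citep{Gine}. This raises the question of how much antipodality the test is guaranteed to detect, and of whether another kernel could guarantee more.

When hidden pairs are iid from a known law, their detection is a one-sample form of the broken sample problem. Thresholds for that problem are due to \cite{BH} and \cite{JWX}. When only the angle $\theta$ is specified, the question concerns perfect matchings in the random Borsuk graph of \cite{KM}, and the closest results are those on optimal matching of iid points. \cite{LS} and \cite{SY} found the rates of the minimax matching length. \cite{AKT} found the planar rate of the average cost, and \cite{AST} proved the constant predicted by \cite{CLPS} for the quadratic cost. These results do not say what can be detected by a statistic that examines $k$ observations at a time.

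That question is answered here for every $k\geq 2$ when $q\geq3$, up to constants, and for $k=2$ when $q=2$, with the exact constant. Section \ref{sec:motiv} sets out the worst-case criterion and the class of tests, in which critical values are at least the null mean. Section \ref{sec:stat} defines the statistics, and Section \ref{sec:stereo} gives the range of the stereographic test. Section \ref{sec:hyper} shows that order-two tests cannot improve its rate when $q\geq3$, and quantifies the gain from higher orders. Section \ref{sec:sphere} shows that on $\St$ the best order-two test gains a factor of order $\sqrt{\log n}$. The Appendix contains all proofs.

\section{Motivation}\label{sec:motiv}

Throughout, $q\geq2$ and the level $\alpha\in(0,1)$ are fixed, and $n$ is even and large. We write $d$ for the geodesic distance, $\theta_{ij}:=d(X_i,X_j)$, and $\E_0$ and $\Var_0$ for moments under $\Hcal_0$. The symbol $\asymp$ denotes equality up to positive factors bounded independently of $n$ and $k$.

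A configuration $x_1,\ldots,x_n$ is \emph{$\theta$-paired} if it splits into $n/2$ pairs with $d(x_i,-x_j)\leq\theta$. Let $\Acal_n(\theta)$ be the class of absolutely continuous laws on $(\Sq)^n$ that have uniform marginals and are concentrated on $\theta$-paired configurations. This class contains the UAD process with angle $\theta$. It retains the geometry of that process and leaves the rest of the dependence arbitrary.

All tests considered are non-randomized and \emph{invariant} under relabelings and common rotations of the sample. The \emph{range} of a test is the supremum of the angles $\theta$ for which it has power one against all of $\Acal_n(\theta)$, or zero if there are none. A test has \emph{order $k$} if it rejects when
\begin{align}
U_n:=\sum_{i_1<\cdots<i_k}\phi_n(X_{i_1},\ldots,X_{i_k})>c_n,\qquad\text{where } c_n\geq\E_0[U_n].\label{eq:order}
\end{align}
The kernel $\phi_n$ is integrable and invariant, and may depend on $n$ in any way. Order two thus allows Sobolev statistics with $n$-dependent weights of either sign. The condition on $c_n$ holds eventually if, for example, the standardized $U_n$ is asymptotically standard normal and $\alpha<1/2$.

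Let $r_{n,k}$ be the supremum of the ranges of the level-$\alpha$ tests of order $k$. It is nondecreasing in $k$. Every level-$\alpha$ test has order $n$, with the indicator of its rejection region as kernel and $c_n=\alpha$, so $r_{n,n}$ is the best range of all.

\begin{proposition}\label{prp:range}
\textup{(i)} Suppose that a test accepts with positive probability under an absolutely continuous law concentrated on $\theta$-paired configurations. Then it has power zero against some member of $\Acal_n(\theta)$.

\textup{(ii)} If $\Acal_n(\theta)$ contains a law under which any $k$ observations are independent, then $r_{n,k}\leq\theta$.
\end{proposition}

By (i), the worst-case power is either zero or one. The range would therefore be the same if any fixed positive power were required.

\section{Test statistics}\label{sec:stat}

The stereographic projection of $x$ from the pole $z$ is
\begin{align}
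s(x;z):=\frac{x-(x'z)z}{1-x'z}=z+2\frac{x-z}{\|x-z\|^2},\label{eq:s}
\end{align}
and its length is $\cot(d(x,z)/2)$. For $a\in[-1,1]$, the statistic of \cite{FG} is
\begin{align*}
T_n(a):=\frac2n\sum_{i<j}\big(\psi(\theta_{ij};a)-\E_0[\psi(\theta_{12};a)]\big),\qquad\psi(\theta;a):=\cot(\theta/2)+a\tan(\theta/2).
\end{align*}

The second statistic looks for observations that have no possible partner. Let $Z_i$ be the number of $j\neq i$ with $d(X_i,-X_j)\leq\theta$. For $k\geq2$, let $l$ be the largest odd integer smaller than $k$, and set
\begin{align*}
I_{n,k}(\theta):=\sum_{i=1}^np_l(Z_i),\qquad p_l(x):=\sum_{j=0}^l(-1)^j\binom xj.
\end{align*}
This is a $U$-statistic of order at most $k$. It is the Bonferroni lower bound for the number of indices with $Z_i=0$.

The third statistic is specific to $\St$. With $C_m^{1/2}$ denoting the Legendre polynomials and $t_n:=(\log n)^3/n$, define
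\begin{align*}
L_n&:=\frac1n\sum_{i,j=1}^n\sum_{m=1}^\infty(2m+1)\,w_{m,n}\,C_m^{1/2}(\cos\theta_{ij}),\\
w_{m,n}&:=e^{-2t_nm(m+1)}\left(\frac{2\log n}{n}-\frac{4\,\mathbb{I}[m\text{ odd}]}{m(m+1)}\right).
\end{align*}
Its diagonal terms are constant, so it is a $U$-statistic of order two.

\begin{proposition}\label{prp:L}
Let $q=2$. Then $\E_0[L_n]=-2\log n+6\log\log n+O(1)$ and $\Var_0[L_n]=O(1)$. Moreover, under $\Hcal_0$,
\begin{align*}
L_n-\E_0[L_n]=-\frac8n\sum_{i<j}\log\|s(X_i;X_j)\|+o_{\mathrm P}(1).
\end{align*}
\end{proposition}

Thus $T_n(0)$ is large when the arithmetic mean of the projection lengths is large, whereas $L_n$ is large when a regularized geometric mean of these lengths is small.

\section{Range of the stereographic test}\label{sec:stereo}

The stereographic test rejects when $T_n(a)$ exceeds its exact upper-$\alpha$ null quantile. No condition on this quantile is needed in the next result.

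\begin{theorem}\label{thm:stereo}
Let $q\geq2$. For fixed $a\in(0,1]$, the range of the stereographic test is $\asymp n^{-1/q}$. The range is $O(n^{-1/q})$ for all $a\in[-1,1]$, and also for all order-two tests whose kernel is continuous and has nonnegative Gegenbauer coefficients.
\end{theorem}

The pairs contribute at least $a\cot(\theta/2)$ to $T_n(a)$, while an evenly spread sample can lower the statistic by a multiple of $n^{1/q}$. The range is the angle at which these effects balance.

\section{Optimal range on the hypersphere}\label{sec:hyper}

\begin{theorem}\label{thm:hyper}
Let $q\geq3$ and $2\leq k\leq n$.

\textup{(i)} For a constant $C$ depending only on $q$, the class $\Acal_n(C(k/n)^{1/q})$ contains a law under which any $k$ observations are independent.

\textup{(ii)} Uniformly in $k$,
\begin{align*}
r_{n,k}\asymp\left(\frac{\min\{k,\log n\}}{n}\right)^{1/q}.
\end{align*}
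For $k\leq\log n$, this rate is attained by rejecting for small values of $I_{n,k}(\theta)$, with a suitable $\theta$.
\end{theorem}

Hence, when $q\geq3$ and $a>0$, no test of bounded order improves the rate of the stereographic test. Multiplying the range by a large factor $b$ requires an order of at least a multiple of $b^q$, and the gain stops at $k\asymp\log n$.

Part (i) also limits two-sided tests. When it is applied with $2k\leq n$ in place of $k$, every square-integrable $U$-statistic of order $k$ keeps its null mean and variance. Rejecting beyond $u$ null standard deviations then has power at most $u^{-2}$.

\section{Optimal range on the sphere}\label{sec:sphere}

On $\St$, all spatial scales contribute comparably to the cost of pairing a sample, and a pairwise statistic can add up their contributions.

\begin{theorem}\label{thm:sphere}
Let $q=2$.

\textup{(i)} For every $\eps>0$ and all large even $n$, the class $\Acal_n\big((1+\eps)\sqrt{2\log n/n}\big)$ contains a law under which the observations are pairwise independent.

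\textup{(ii)} As $n\to\infty$,
\begin{align*}
r_{n,2}=(1+o(1))\sqrt{\frac{2\log n}{n}}.
\end{align*}
This value is attained by rejecting when $L_n>\E_0[L_n]+(\Var_0[L_n]/\alpha)^{1/2}$.
\end{theorem}

By Theorem \ref{thm:stereo}, the negative weights in $L_n$ are necessary for this gain.

The angle $\sqrt{2\log n/n}$ is the asymptotic root mean square length of an optimal matching between two iid samples on $\St$ \citep{AST}. Part (i) shows that, under pairwise independence, it can bound the \emph{largest} pairing error. The construction distributes the points by successive bisections. It monitors, at each pole $z$, a localized version of the mean of the vectors $s(X_i;z)+s(X_i;-z)$. Where this mean is too long, the next bisection is as even as possible. Elsewhere it is more uneven than for iid data, by exactly the amount that restores pairwise independence.

For comparison, the range of unrestricted tests follows from the classical matching theorems.

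\begin{proposition}\label{prp:all}
Let $q=2$. Then $r_{n,n}\asymp(\log n)^{3/4}n^{-1/2}$.
\end{proposition}

Table \ref{tbl} collects the results. They concern the worst case over $\Acal_n(\theta)$, and do not rank the tests under the UAD process at a fixed angle. The intermediate orders on $\St$ are left open, as is the removal of the condition $c_n\geq\E_0[U_n]$ from \eqref{eq:order}.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Test & $q=2$ & $q\geq3$\\
\midrule
Stereographic, $a\in(0,1]$ & $n^{-1/2}$ & $n^{-1/q}$\\
Best of order two & $\sqrt{2\log n/n}$ & $n^{-1/q}$\\
Best of order $k$, $3\leq k\leq\log n$ & open & $(k/n)^{1/q}$\\
Best of all & $(\log n)^{3/4}n^{-1/2}$ & $(\log n/n)^{1/q}$\\
\bottomrule
\end{tabular}
\caption{\small Ranges up to constant factors. The entry $\sqrt{2\log n/n}$ is asymptotically exact.}\label{tbl}
\end{table}

\appendix
\section{Proofs}

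The letters $c$ and $C$ denote positive constants that depend only on $q$, $\alpha$, and $a$, unless a subscript indicates otherwise. Densities are taken with respect to $\nu$ and identified with their measures. The empirical measure is $\mu_n$, and $v(r)\asymp r^q$ is the measure of a cap of radius $r\leq\pi$.

The metric $W_\infty(\mu,\tilde\mu)$ is the least $w$ for which some coupling of $\mu$ and $\tilde\mu$ is supported on $\{d\leq w\}$. By \cite{Str}, it is at most $w$ if $\mu(A)\leq\tilde\mu(A^w)$ for all closed $A$, where $A^w$ is the closed $w$-neighborhood of $A$.

Both constructions use the bisection scheme of \cite{AKT}. There is a bi-Lipschitz volume-preserving map from a cube onto a ball \citep{GHKR}. Composing it with the radial equal-area map gives a bi-Lipschitz map $\Phi$ from $[0,1]^q$ onto a hemisphere $H$ that preserves normalized volume. Let $\Bcal_0:=\{\Sq\}$ and $\Bcal_1:=\{H,-H\}$. Obtain $\Bcal_2,\Bcal_3,\ldots$ by bisecting the cube along its coordinates in cyclic order and applying $\pm\Phi$. Cell boundaries are null sets and are ignored.

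A cell $B\in\Bcal_j$ has measure $2^{-j}$, diameter at most $C\delta_j$ with $\delta_j:=2^{-j/q}$, and two children $B^\pm\in\Bcal_{j+1}$. The Haar functions $h_B:=2^{j/2}(1_{B^+}-1_{B^-})$ are orthonormal and have mean zero. If $N_B$ is the number of observations in $B$, put
\begin{align*}
D_B:=N_{B^+}-N_{B^-},\qquad\xi_B:=\frac{D_B}{\sqrt{n\nu(B)}}=\frac1{\sqrt n}\sum_{i=1}^nh_B(X_i).
\end{align*}
The histogram on $\Bcal_j$ is then
\begin{align}
\rho_j=1+n^{-1/2}\sum_{i<j}\sum_{B\in\Bcal_i}\xi_Bh_B,\qquad\text{so}\qquad\|\rho_j-1\|_\infty\leq3\sqrt{2^j/n}\,\max_{i<j,\,B\in\Bcal_i}|\xi_B|.\label{eq:haar}
\end{align}

\begin{lemma}\label{lem:pair}
Let $\bar\rho\geq1/2$ be an even density. There is a partition of $\Sq$ into pieces $\pm Q_1,\ldots,\pm Q_{n/2}$ of $\bar\rho$-mass $1/n$ and diameter at most $Cn^{-1/q}$. Every configuration is $\big(2W_\infty(\mu_n,\bar\rho)+Cn^{-1/q}\big)$-paired.
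\end{lemma}

\begin{proof}
Take $n/4<2^j\leq n/2$, so that each cell of $\Bcal_j$ has mass at least $1/n$. The cells in $H$ form a grid, and can be listed so that consecutive ones touch. Cut $H$ along this list into pieces of mass $1/n$. Each piece lies in at most two consecutive cells, which proves the first claim.

Let $w:=W_\infty(\mu_n,\bar\rho)$. An optimal coupling gives a doubly stochastic matrix between points and pieces. By Birkhoff's theorem, there is a bijection that assigns to each point a piece within distance $w$. Pair the points assigned to $Q_i$ and $-Q_i$.
\end{proof}

We say that a bounded tangent field $V$ \emph{carries} a function $h$ if $\int\varphi h\rd\nu=\int\langle\nabla\varphi,V\rangle\rd\nu$ for all Lipschitz $\varphi$.

\begin{lemma}\label{lem:flow}
If $\rho,\bar\rho\geq b>0$ are densities and $V$ carries $\rho-\bar\rho$, then $W_\infty(\rho,\bar\rho)\leq\|V\|_\infty/b$.
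\end{lemma}

\begin{proof}
Let $w>\|V\|_\infty/b$, let $A$ be closed, and put $\varphi:=(1-d(\cdot,A)/w)_+$. Then $\|\nabla\varphi\|\leq1/w$, and $\nabla\varphi=0$ almost everywhere outside $A^w\setminus A$. Therefore
\[
\int_{A^w}\bar\rho\rd\nu-\int_A\rho\rd\nu=\int_{A^w\setminus A}\big[(1-\varphi)\bar\rho+\varphi\rho-\langle\nabla\varphi,V\rangle\big]\rd\nu\geq0.\qedhere
\]
\end{proof}

The next lemma is known, up to the value of the constant \citep{BHLV}. The short proof is the duality argument of \cite{AH}.

\begin{lemma}\label{lem:signs}
For all $k,N\geq1$, there are $k$-wise independent fair signs $\epsilon_1,\ldots,\epsilon_N$ such that $|\sum_i\epsilon_i|\leq4\sqrt{kN}$ always holds.
\end{lemma}

\begin{proof}
Let $A\subset\{-1,1\}^N$ be the set where the bound holds. By Hoeffding's inequality, its complement has uniform probability at most $2e^{-8k}$. If the required law did not exist, separation would give a multilinear polynomial $P$ of degree at most $k$, with uniform mean zero, that is positive on $A$. Bonami's inequality $\|P\|_4\leq3^{k/2}\|P\|_2$ \citep[Chapter 9]{OD} and H\"older's inequality give $\|P\|_2\leq3^k\|P\|_1$. Then
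\[
\|P\|_1=2\|P_-\|_1\leq2\sqrt2\,e^{-4k}\|P\|_2<\|P\|_1,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prp:range}]
For (i), condition on acceptance and apply an independent uniformly random rotation. The resulting law is absolutely continuous, has uniform marginals, and is concentrated on accepted $\theta$-paired configurations. Under the law in (ii), $\E[U_n]=\E_0[U_n]\leq c_n$. Hence $U_n\leq c_n$ with positive probability, and (i) applies.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prp:L}]
Under $\Hcal_0$, the angles $\theta_{ij}$, $i<j$, are pairwise independent. By orthogonality of the Legendre polynomials,
\begin{align}
\E_0[L_n]=\sum_{m\geq1}(2m+1)w_{m,n},\qquad\Var_0[L_n]=\frac{2(n-1)}n\sum_{m\geq1}(2m+1)w_{m,n}^2.\label{eq:mom}
\end{align}
The first two claims follow because, as $t\to0$,
\begin{align*}
\sum_{m\geq1}(2m+1)e^{-2tm(m+1)}=O(1/t),\qquad\sum_{m\text{ odd}}\frac{2m+1}{m(m+1)}e^{-2tm(m+1)}=\frac12\log\frac1t+O(1).
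\end{align*}
The classical $L^2$ expansion $\sum_{m\geq1}\frac{2m+1}{m(m+1)}C_m^{1/2}(x)=-1-\log\frac{1-x}2$ has odd part $\frac12\log\frac{1+x}{1-x}$. At $x=\cos\theta$, this is $\log\cot(\theta/2)$. The logarithmic statistic therefore has weights $w_m:=-4\,\mathbb{I}[m\text{ odd}]/(m(m+1))$. The first sum above and dominated convergence give $\sum_m(2m+1)(w_{m,n}-w_m)^2\to0$. The variance formula in \eqref{eq:mom}, applied to the difference of the weights, proves the last claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stereo}]
Write $\psi$ for $\psi(\cdot;a)$, and note that $|\psi(\theta)|\leq2/\sin\theta$. Under $\Hcal_0$, all pairs satisfy $\sin\theta_{ij}>n^{-2}$ with probability tending to one. Restricting $\psi$ to this set changes the mean of the statistic by $O(n^{1-2(q-1)})$ and leaves a variance $O(\log n)$. Hence $T_n(a)=O_{\mathrm P}(\sqrt{\log n})$, and the critical value is $O(\sqrt{\log n})$ in absolute value. The two bounds now adapt standard arguments for minimal energies \citep{Wag,KS}.

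Let $a\in(0,1]$. With $x=\cos\theta$,
\begin{align*}
\psi(\theta)=\big[(1+a)+(1-a)x\big]\sum_{j\geq0}\binom{2j}j4^{-j}x^{2j}.
\end{align*}
Let $\psi_N$ retain the terms with $j\leq N$. Since $\binom{2j}j4^{-j}\asymp j^{-1/2}$ and $\E_0[(X_1'X_2)^{2j}]\asymp j^{-q/2}$,
\begin{align*}
0\leq\psi_N\leq\min\{\psi,C\sqrt N\},\qquad\E_0[(\psi-\psi_N)(\theta_{12})]\leq CN^{(1-q)/2}.
\end{align*}
Expanding $\|\sum_iX_i^{\otimes m}-n\E_0[X_1^{\otimes m}]\|^2\geq0$ gives $\sum_{i,j}(X_i'X_j)^m\geq n^2\E_0[(X_1'X_2)^m]$ for every configuration. The coefficients of $\psi_N$ in powers of $x$ are nonnegative, so $\sum_{i,j}\psi_N(\theta_{ij})\geq n^2\E_0[\psi_N(\theta_{12})]$. In a $\theta$-paired configuration, keep $\psi-\psi_N$ on the $n/2$ pairs and discard it elsewhere. This yields
\begin{align*}
T_n(a)\geq a\cot(\theta/2)-C\sqrt N-CnN^{(1-q)/2}.
\end{align*}
For $N=\lceil n^{2/q}\rceil$ and $\theta\leq cn^{-1/q}$, the right-hand side exceeds $n^{1/q}$, so the test rejects.

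For the upper bound, apply Lemma \ref{lem:pair} with $\bar\rho=1$ and draw one uniform point independently from each piece. This sample is $Cn^{-1/q}$-paired. Let $(X_i^*)$ be an independent copy, and let $\Psi$ be any integrable invariant kernel with null mean zero. The laws of the $X_j^*$ add up to $n\nu$, so $\sum_j\E[\Psi(X_i,X_j^*)]=0$. Thus
\begin{align*}
\E\bigg[\frac1n\sum_{i\neq j}\Psi(X_i,X_j)\bigg]=-\frac1n\sum_{i=1}^n\E[\Psi(X_i,X_i^*)].
\end{align*}
For the centered stereographic kernel with any $a\in[-1,1]$, this is at most $-cn^{1/q}$, because $d(X_i,X_i^*)\leq Cn^{-1/q}$. For a centered continuous kernel with nonnegative Gegenbauer coefficients, it is at most zero by positive definiteness. In both cases the test accepts with positive probability, and Proposition \ref{prp:range}(i) applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hyper}]
(i) Let $\ell$ be the largest integer with $2^\ell\leq n/(36^2k)$. If $\ell<1$, an iid sample will do, since every configuration is $\pi$-paired.

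Otherwise, send the indices $1,\ldots,n$ down the tree of cells. Given the earlier levels, split the indices in each cell $B$ between $B^+$ and $B^-$ using the signs of Lemma \ref{lem:signs}, independently across cells. At level $\ell$, draw the $X_i$ independently and uniformly from their cells. At each level, any $k$ fixed indices receive independent fair signs, conditionally on the past. The corresponding observations are therefore iid uniform.

If $\|\rho_j-1\|_\infty\leq1/2$, then $|\xi_B|\leq6\sqrt k$ for $B\in\Bcal_j$. By \eqref{eq:haar} and induction, $\|\rho_j-1\|_\infty\leq1/2$ for all $j\leq\ell$. Moreover, for $j<\ell$,
\begin{align*}
W_\infty(\rho_j,\rho_{j+1})\leq C\delta_j\max_{B\in\Bcal_j}\frac{|D_B|}{N_B}\leq C\delta_j\sqrt{k2^j/n}.
\end{align*}
For $j\geq1$, the first inequality follows by monotone rearrangement along the bisected coordinate. This moves each point by at most $|D_B|/(2N_B)$ times the side length, and $\Phi$ is Lipschitz. For $j=0$, rearrange along meridians. A point at distance $r\leq\pi/2$ from a pole moves to distance $\tilde r$, where $v(\tilde r)=(1\pm D_B/n)v(r)\leq3/4$. Since $(\log v)'\geq c$ on $\{v\leq3/4\}$, we have $|\tilde r-r|\leq C|D_B|/n$.

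Because $1/2>1/q$, the last level dominates the sum:
\begin{align*}
W_\infty(\mu_n,\nu)\leq C\delta_\ell+C\sqrt{k/n}\sum_{j<\ell}2^{j(1/2-1/q)}\leq C\delta_\ell\leq C(k/n)^{1/q}.
\end{align*}
Lemma \ref{lem:pair} completes the proof of (i).

(ii) Part (i) and Proposition \ref{prp:range}(ii) give $r_{n,k}\leq C(k/n)^{1/q}$. Theorem 2 in \cite{GGHS} states that, under $\Hcal_0$ and with probability tending to one,
\begin{align}
W_\infty(\mu_n,\nu)\leq C\gamma_n,\qquad\gamma_n:=\begin{cases}(\log n)^{3/4}n^{-1/2},&q=2,\\(\log n/n)^{1/q},&q\geq3.\end{cases}\label{eq:gamma}
\end{align}
By Lemma \ref{lem:pair}, an iid sample is then $C\gamma_n$-paired. With positive probability it is both paired and accepted by a given level-$\alpha$ test. Proposition \ref{prp:range}(i) gives
\begin{align}
r_{n,k}\leq r_{n,n}\leq C\gamma_n,\qquad q\geq2.\label{eq:cap}
\end{align}

By monotonicity, it remains to bound $r_{n,k}$ from below for $k\leq\log n$. Choose $\theta$ so that $\lambda:=nv(\theta)=c_1k$, with $c_1\leq1/20$ to be fixed. Then $\lambda\leq(l+1)/10$. Write $I:=I_{n,k}(\theta)$. For integers $x\geq0$, Bonferroni's inequalities read
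\begin{align*}
\mathbb{I}[x=0]-\binom x{l+1}\leq p_l(x)\leq\mathbb{I}[x=0].
\end{align*}
Hence $I\leq0$ on every $\theta$-paired configuration. Under $\Hcal_0$, $Z_1$ is binomial with parameters $n-1$ and $v(\theta)$, so
\begin{align*}
\frac{\E_0[I]}n\geq e^{-2\lambda}-\frac{\lambda^{l+1}}{(l+1)!}\geq e^{-2\lambda}-(e/10)^{l+1}\geq\frac12e^{-2\lambda}.
\end{align*}

Let $Y$ count the observations within $2\theta$ of $X_n$ or $-X_n$. Since $|p_l(x)|\leq2^x$, deleting $X_n$ changes $I$ by at most $(1+2Y)2^Y$. The variable $Y-1$ is binomial with mean at most $C\lambda$. The Efron--Stein inequality gives
\[
\Var_0[I]\leq Cn\,\E_0[8^Y]\leq Cne^{C\lambda}.
\]
For $c_1$ small enough, $\Var_0[I]/\E_0[I]^2\leq Cn^{-1/2}$. The test that rejects when $-I>-\E_0[I]/2$ therefore has level $\alpha$ for large $n$. It has order $k$, and its range is at least $\theta\asymp(k/n)^{1/q}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sphere}]
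(i) It suffices to prove the claim with $(1+\eps)^3$ in place of $1+\eps$. Choose $\ell$ with $2^\ell\asymp n/\sqrt{\log n}$, so that $\delta_\ell=o(\sqrt{\log n/n})$. Only the cells at levels $j<\ell$ are split, and $\sum_B$ runs over these cells. Fix a point $x_B$ in each.

\emph{Step 1: fields that carry the Haar functions.} In polar coordinates about $x$, with $r=d(x,z)$, the field $z\mapsto s(x;z)$ is $-\cot(r/2)\partial_r$. The radial density of $\nu$ is $\frac12\sin r$, and $\frac12\sin r\cot(r/2)=\frac12(1+\cos r)$. Integration by parts gives
\begin{align*}
\int\langle\nabla\varphi(z),s(x;z)\rangle\rd\nu(z)=\varphi(x)-\int\varphi\rd\nu.
\end{align*}
Thus $F_B(z):=\int s(x;z)h_B(x)\rd\nu(x)$ carries $h_B$. For $B\in\Bcal_j$,
\begin{align}
\|F_B(z)\|\leq C\min\Big\{1,\frac{\delta_j^2}{d(z,x_B)^2}\Big\},\qquad\|F_B(z)-F_B(\tilde z)\|\leq C\Big(\frac{d(z,\tilde z)}{\delta_j}\Big)^{1/2}.\label{eq:F}
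\end{align}
To check these bounds, use \eqref{eq:s}, the equality $|h_B|=\delta_j^{-1}1_B$, and
\begin{align*}
\Big\|\frac y{\|y\|^2}-\frac{\tilde y}{\|\tilde y\|^2}\Big\|=\frac{\|y-\tilde y\|}{\|y\|\|\tilde y\|}\leq\sqrt2\,\|y-\tilde y\|^{1/2}\big(\|y\|^{-3/2}+\|\tilde y\|^{-3/2}\big).
\end{align*}
The decay follows from the equality and $\int h_B\rd\nu=0$. The uniform and H\"older bounds follow from $\int_B\|x-z\|^{-\beta}\rd\nu(x)\leq C\delta_j^{2-\beta}$, with $\beta=1$ and $\beta=3/2$.

Next, fix $z$ and put $K(x):=\frac12[s(x;z)+s(x;-z)]$, so that $\|K(x)\|=1/\sin d(x,z)$. The part of $K$ on $\{\sin d(x,z)>\delta_\ell\}$ has squared $L^2$ norm $\log(1/\delta_\ell)+O(1)$. The remaining part has $L^1$ norm $O(\delta_\ell)$, so its conditional expectation given $\Bcal_\ell$ has $L^2$ norm $O(1)$. Each $h_B$ is constant on the cells of $\Bcal_\ell$. By Bessel's inequality, uniformly in $z$,
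\begin{align}
\Big(\sum_B\big\|\tfrac12[F_B(z)+F_B(-z)]\big\|^2\Big)^{1/2}\leq\sqrt{\tfrac12\log n}+C.\label{eq:bessel}
\end{align}

\emph{Step 2: localization.} Let $R$ be a large constant and $B\in\Bcal_j$. If $R\delta_j\geq1$, set $\widetilde F_B:=F_B$. Otherwise, $F_B$ is smooth and divergence-free on the simply connected set $\{d(\cdot,x_B)>R\delta_j/2\}$. There $F_B=\nabla^\perp u_B$, where $\nabla^\perp$ is the gradient rotated by a right angle and $u_B(-x_B)=0$. Integrating \eqref{eq:F} along meridians gives $|u_B(z)|\leq C\delta_j^2/d(z,x_B)$.

Take a smooth cutoff $\chi$ that equals one within $R\delta_j$ of $x_B$ and zero beyond $2R\delta_j$, with derivatives of order $i\leq2$ bounded by $C(R\delta_j)^{-i}$. Set
\[
\widetilde F_B:=F_B-\nabla^\perp\big((1-\chi)u_B\big)=\chi F_B+u_B\nabla^\perp\chi.
\]
This field still carries $h_B$, and
\[
\|\widetilde F_B(z)-F_B(z)\|\leq C\delta_j^2\,d(z,x_B)^{-2}\,\mathbb{I}[d(z,x_B)\geq R\delta_j].
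\]
By comparison with an integral, the squares of these differences add up to at most $C/R^2$ at each level.

Put $V_B(z):=\frac12[\widetilde F_B(z)+\widetilde F_B(-z)]$. This field is even and carries the odd part of $h_B$. There are $O(\log n)$ levels, so by \eqref{eq:bessel} we can fix $R=R(\eps)$ such that, for large $n$,
\begin{align}
\sup_z\sum_B\|V_B(z)\|^2\leq\sigma^2,\qquad\sigma:=(1+\eps)\sqrt{\tfrac12\log n}.\label{eq:sigma}
\end{align}
Call $B\in\Bcal_j$ \emph{near} $z$ if $x_B$ is within $4R\delta_j$ of $z$ or $-z$. At most $C_\eps$ cells per level are near $z$, and $V_B(z)=0$ for all other cells. Also,
\begin{align}
\|V_B\|_\infty\leq C_\eps,\qquad\|V_B(z)-V_B(\tilde z)\|\leq C_\eps\big(d(z,\tilde z)/\delta_j\big)^{1/2}.\label{eq:V}
\end{align}

\emph{Step 3: the sample.} We define the counts level by level, so that the $\xi_B$ have mean zero and identity covariance. Suppose that this has been done for the levels below $j$, and put
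\[
M_j(z):=\sum_{i<j}\sum_{B\in\Bcal_i}\xi_BV_B(z).
\]
Call $B\in\Bcal_j$ \emph{active} if $\|M_j(x_B)\|\leq(1+\eps)\sigma$. By \eqref{eq:sigma} and Markov's inequality, each cell is active with probability at least $p:=1-(1+\eps)^{-2}$. Take new independent fair signs $\epsilon_B$ and Bernoulli variables $\eta_B$, and set
\begin{align*}
D_B:=\epsilon_B\Big((N_B\bmod2)+2\big\lceil\sqrt{n\nu(B)/p}\,\big\rceil\,\eta_B\,\mathbb{I}[B\text{ active}]\Big),\qquad N_{B^\pm}:=\frac{N_B\pm D_B}2.
\end{align*}
The unconditional moment $\E[D_B^2]$ is continuous in the parameter of $\eta_B$. It is at most $1\leq n\nu(B)$ when the parameter is zero, and at least $4n\nu(B)$ when it is one. Choose the parameter so that $\E[\xi_B^2]=1$. The sign $\epsilon_B$ makes $\xi_B$ centered and uncorrelated with all other coefficients at levels up to $j$. This completes the induction.

We always have $|\xi_B|\leq3+2/\sqrt p$. By \eqref{eq:haar}, $\max_{j\leq\ell}\|\rho_j-1\|_\infty=o(1)$ deterministically, so all counts are positive integers. Draw $N_B$ independent uniform points in each $B\in\Bcal_\ell$ and label the $n$ points at random.

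On $B_1\times B_2$, with $B_1,B_2\in\Bcal_\ell$, two distinct observations have joint density
\[
\frac{\E\big[N_{B_1}N_{B_2}-N_{B_1}\mathbb{I}[B_1=B_2]\big]}{n(n-1)\nu(B_1)\nu(B_2)}.
\]
The counts are affine functions of $(\xi_B)$, and $(\xi_B)$ has the same first two moments as under $\Hcal_0$. This density therefore equals one, so the observations are uniform and pairwise independent.

\emph{Step 4: the pairing.} Fix a realization and a point $z$. Let $j$ be the last level with an active cell $B$ near $z$; level zero always has one. Since $M_j$ is even, \eqref{eq:V} gives
\begin{align*}
\|M_j(z)\|\leq\|M_j(x_B)\|+C_\eps\sum_{i<j}(\delta_j/\delta_i)^{1/2}\leq(1+\eps)\sigma+C_\eps.
\end{align*}
Level $j$ adds at most $C_\eps$. At each later level $i$, the cells near $z$ are inactive, so their coefficients are at most $\sqrt{2^i/n}$ in absolute value. These levels add at most $C_\eps$ in total. Hence $\|M_\ell\|_\infty\leq(1+\eps)\sigma+C_\eps$.

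Let $\bar\rho$ be the even part of $\rho_\ell$. By \eqref{eq:haar}, the field $n^{-1/2}M_\ell$ carries $\rho_\ell-\bar\rho$. Both densities are at least $1-o(1)$, so Lemma \ref{lem:flow} yields
\begin{align*}
W_\infty(\mu_n,\bar\rho)\leq C\delta_\ell+(1+o(1))\frac{(1+\eps)\sigma}{\sqrt n}=(1+o(1))(1+\eps)^2\sqrt{\frac{\log n}{2n}}.
\end{align*}
By Lemma \ref{lem:pair}, every realization is $(1+\eps)^3\sqrt{2\log n/n}$-paired for large $n$.

(ii) The upper bound follows from (i) and Proposition \ref{prp:range}(ii). The lower bound uses the heat regularization of \cite{AST}, together with a comparison between transport cost and a negative Sobolev norm in the spirit of \cite{Pey}.

We need two consequences of the nonnegative curvature of $\St$. The first is the gradient bound $\|\nabla e^{t\Delta}f\|\leq e^{t\Delta}\|\nabla f\|$ \citep[Section 3.2]{BGL}. The second is the Harnack inequality of \cite{LY}: for continuous $g\geq0$ and $0<t<\tau$,
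\begin{align*}
e^{t\Delta}g(y)\leq\frac\tau t\exp\Big(\frac{d(x,y)^2}{4(\tau-t)}\Big)\,e^{\tau\Delta}g(x).
\end{align*}
Take $t:=t_n$, $\tau:=t(1+1/\log n)$, and $\theta^2\leq2\log n/n$. When $d(x,y)\leq\theta$, the factor on the right is at most $\kappa:=(1+1/\log n)e^{1/(2\log n)}$, which tends to one.

Let $\rho$ be the density of $e^{t\Delta}\mu_n$. Let $f$ be the odd function such that $-\Delta f$ is the odd part of $\rho$, and put
\begin{align*}
\mathcal E:=\|\nabla f\|_2^2=\int f\rho\rd\nu=\frac1n\sum_{i=1}^ne^{t\Delta}f(X_i).
\end{align*}
The eigenvalues of $-\Delta$ are $m(m+1)$, so the addition formula gives
\begin{align}
L_n=2\log n\,(\|\rho\|_2^2-1)-4n\mathcal E.\label{eq:LE}
\end{align}
Suppose that the sample is $\theta$-paired, and let $i^*$ be the partner of $i$. Since $e^{t\Delta}f$ is odd,
\begin{align*}
2\mathcal E&=\frac1n\sum_{i=1}^n\big[e^{t\Delta}f(X_i)-e^{t\Delta}f(-X_{i^*})\big]\leq\frac{\kappa\theta}n\sum_{i=1}^n\big(e^{\tau\Delta}\|\nabla f\|\big)(X_i)\\
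&=\kappa\theta\int\|\nabla f\|\,e^{(\tau-t)\Delta}\rho\rd\nu\leq\kappa\theta\,\|\rho\|_2\sqrt{\mathcal E}.
\end{align*}
Thus $4\mathcal E\leq\kappa^2\theta^2\|\rho\|_2^2$. As $\|\rho\|_2\geq1$, \eqref{eq:LE} shows that $L_n\geq-n\kappa^2\theta^2$ whenever $n\kappa^2\theta^2\leq2\log n$.

The stated test has order two, and has level $\alpha$ by Chebyshev's inequality. By Proposition \ref{prp:L}, its critical value is $c_n=-2\log n+6\log\log n+O(1)$. It rejects every $\theta$-paired sample with $n\kappa^2\theta^2<-c_n$, so its range is at least $(1-o(1))\sqrt{2\log n/n}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prp:all}]
The upper bound is \eqref{eq:cap}. For the lower bound, let $\theta:=\eps\gamma_n$, with $\gamma_n$ as in \eqref{eq:gamma}. We show that, for small fixed $\eps$, an iid sample is $\theta$-paired with probability tending to zero. The test that rejects exactly the $\theta$-paired samples then has level $\alpha$.

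Map $u\in[0,1]^2$ to the point of longitude $u_1$ and height $u_2/2$. This chart is bi-Lipschitz, preserves area up to a constant factor, and has an image disjoint from its antipode. In the square, color red the preimages of the points $X_i$, and blue those of the points $-X_i$. Given their numbers, the two sets are independent uniform samples. These numbers are of order $n$ and differ by $O_{\mathrm P}(\sqrt n)$.

For two independent uniform samples of size $N$ in the square, suppose that a red point may be matched only to a blue point above it and to its right. Then at least $c\sqrt N(\log N)^{3/4}$ points remain unmatched, with probability tending to one \citep{RT}. By the deficiency form of Hall's theorem, with probability tending to one there is a union $A$ of upper-right quadrants of the square in which red points outnumber blue points by at least $cn\gamma_n$.

If the sample is $\theta$-paired, each red point of $A$ farther than $C\theta$ from $\partial A$ has a blue partner in $A$. The boundary $\partial A$ is a curve of length at most four, so the other red points of $A$ come from at most $C/\theta$ caps of radius $\theta$. Since $n\theta^2/\log n\to\infty$, Chernoff's bound and a covering argument show that all such caps contain at most $Cn\theta^2$ observations, with probability tending to one. The excess in $A$ is then at most $Cn\theta=C\eps n\gamma_n$, a contradiction for small $\eps$.
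\end{proof}

\end{document}
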